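\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lag}{Lag}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title[Self-Concordance and Non-Splitting Storage Fees]{A Sharp Self-Concordance Inequality for Quadratic Transport from Log-Concave Measures, and Non-Splitting Storage Fees}
\author{Claude}
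\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\cC(\lambda)$ be the quadratic cost of transporting a log-concave density to finitely many points with weights $\lambda$. We prove that almost everywhere
\[
|D^3\cC(\lambda)[v,v,v]|\le \max_i|v^i/\lambda^i|\; D^2\cC(\lambda)[v,v],
\]
in every dimension and for every configuration of points. The constant $1$ is optimal. In the same setting we obtain a Newton algorithm with parameter shuffling for every convex storage fee that confines each load to an interval $[a^i,Ra^i]$ with $a^i>0$. The fee need not split or be smooth. Each Newton iteration multiplies the dual error by at most $1-1/(2R+1)$, whatever the number and positions of the warehouses. Finally, using the Hodge--Riemann relations for polytopes, we show that for a log-concave density $\mu$ and any two distinct targets with finite second moments, the second derivative of $t\mapsto W_2^2(\mu,(1-t)\nu_0+t\nu_1)$ has a concave reciprocal. Among continuous positive densities on open convex sets, this property characterizes log-concavity.
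\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Semi-discrete optimal transport with storage fees}
Goods distributed according to a probability measure $\mu$ on $\R^n$ are to be shipped to warehouses $y_1,\dots,y_N$, at the price $c(x,y)=\frac12\norm{x-y}^2$ per unit of mass. If the $i$-th warehouse receives the load $\lambda^i$, then the cheapest shipment costs
\[
\cC(\lambda):=\tfrac12W_2^2\Big(\mu,\sum_i\lambda^i\delta_{y_i}\Big).
\]
The warehouses also charge a convex fee $F(\lambda)$, and one wants to minimize $\cO:=\cC+F$. The dual problem, found in \cite{BK19}, is to maximize
\[
\Phi(\psi):=K(\psi)-F^*(\psi),\qquad K(\psi):=\int\min_i\big(c(x,y_i)+\psi^i\big)\,d\mu .
\]

Bansil \cite{Ban20} solves the dual problem by a damped Newton method, combined with a routine called parameter shuffling which enlarges Laguerre cells that have become too small. His convergence theorem concerns regular fees that \emph{split}, meaning $F(\lambda)=\sum_if_i(\lambda^i)$, and that keep the loads away from zero. It leaves two questions. The first is whether such a method can handle warehouses whose fees interact, for instance through shared capacities or a second transport problem. The second is whether its rate must depend on the number of warehouses and on the shapes of the cells. Both come down to a question about $\cC$ alone: on how large a region is $\cC$ comparable to its second order Taylor model?

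\subsection{Informal Overview of Results}
We answer these questions for the quadratic cost when $\mu$ has a log-concave density. This includes Gaussians and uniform measures on convex bodies.

Our first result is that $\cC$ satisfies the same third derivative bound as the entropy $\sum_i\lambda^i\log\lambda^i$, with the same constant. Nothing about the warehouses enters the bound. They may be clustered or nearly collinear, and the cells may be arbitrarily thin. It follows that the Taylor model, with its quadratic term doubled, lies above $\cC$ on the whole simplex. A matching lower bound holds as long as no load is multiplied by more than a constant.

Our second result is a Newton algorithm for convex fees that need not split, be differentiable, or be strictly convex. As in \cite{Ban20}, the fee must keep the loads away from zero. The global linear rate depends only on the ratio $R$ between the largest and smallest load allowed at a warehouse. For example, if $F$ is any convex fee forcing $\frac1{2N}\le\lambda^i\le\frac2N$, then every iteration multiplies the dual error by at most $\frac89$.

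We count Newton iterations, as does \cite{Ban20}. Each one contains a call to the shuffling routine and the minimization of $F$ plus a quadratic function, and the cost of these does depend on $N$. Our hypotheses on $c$ and $\mu$ also exclude cases treated in \cite{Ban20}. A variant for densities that are only comparable to a log-concave one is given in Proposition \ref{prop: rough}.

Our third result goes one derivative further and allows arbitrary targets. Along any segment of target measures, the reciprocal of the second derivative of the transport cost is concave. For targets supported on two points, this says that the one-dimensional marginals of $\mu$ are log-concave. The general statement can therefore be seen as an extension of that consequence of the Brunn--Minkowski inequality.

The difficulty in the first result is that we have no control of the individual interfaces between cells, which make up the Hessian. Log-concavity gives only a one-sided bound on the second derivative of the mass of each cell. We deform a given perturbation of $\psi$ monotonically to a constant, along a path on which these one-sided bounds can be added without loss of sign. The third result uses a different tool. We write $K$ as the volume of a polytope and apply the Hodge--Riemann relation of degree two.

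\subsection{Literature Review}
Splitting fees go back to Crippa, Jimenez and Pratelli \cite{CJP09}, and general fees to Bansil and Kitagawa \cite{BK19}. Kitagawa, M\'erigot and Thibert \cite{KMT19} proved global linear convergence of a damped Newton method for the classical semi-discrete problem. Hard capacity constraints are treated in \cite{BK21}, and splitting fees in \cite{Ban20}. The rates in these three papers involve regularity and concavity constants that depend on the warehouses. Cances, Nenna, Omarov and Pass \cite{CNOP26} allow non-splitting fees for which $F^*$ is $C^2$ and strongly convex. They characterize the entropically regularized solutions by a well-posed ordinary differential equation.

Delalande and M\'erigot \cite{DM23} used the Brascamp--Lieb inequality to bound the second derivative of the Kantorovich functional uniformly in the target. For regular densities, the second variation of $W_2^2$ is computed in \cite{CDK26}. Comparisons of $W_2$ with a negative Sobolev norm are due to Loeper \cite{Loe06} and Peyre \cite{Pey18}. They concern the expansion of $W_2^2(\mu,\cdot)$ around $\mu$ itself, and our Corollary \ref{cor: model} is an analogue around an arbitrary discrete target. Generalized self-concordance has been used for entropic transport \cite{VV22}, with constants that blow up as the regularization vanishes. We do not know of an earlier third or fourth derivative inequality for the unregularized cost that is uniform in the target.

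Several of our tools are borrowed. Self-concordance, and the related notion of a function compatible with a barrier, are due to Nesterov and Nemirovskii \cite{NN94}. Our Newton step and its analysis follow the pattern of proximal Newton methods \cite{LSS14,TKC15}, and the shuffling routine is that of \cite{Ban20}. The log-concavity of the cell masses follows from Pr\'ekopa's theorem \cite{Pre73} and is familiar in economics \cite{CN91}. The path in Lemma \ref{lem: graph} is a discrete partial balayage, as in the divisible sandpile \cite{LP09}. The one-dimensional case of Theorem \ref{thm: concave} with two target points is Bobkov's characterization of log-concavity \cite{Bob96}, and functions with concave $1/q''$ appear in \cite{LO00}. The Hodge--Riemann relations for simple polytopes are due to McMullen \cite{McM93}; we use Timorin's formulation \cite{Tim99}. The relation of degree two was applied in convex geometry by van Handel \cite{vH23}, and by Hu and Ivaki \cite{HI26}, who also derive a fourth derivative bound from it.

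\section{Setup}

\subsection{Notations and Conventions}
We fix $n\ge1$, $N\ge2$ and distinct points $y_1,\dots,y_N\in\R^n$. The cost is $c(x,y)=\frac12\norm{x-y}^2$. Unless stated otherwise, $\mu$ is a probability measure with a log-concave density $\rho$. Its support may be unbounded.

Components of vectors are superscripts, $e_i$ is the $i$-th basis vector of $\R^N$, and inequalities between vectors are componentwise. We write
\[
\one=(1,\dots,1),\qquad H=\one^\perp,\qquad \Lambda=\{\lambda\ge0:\inner{\lambda}{\one}=1\},
\]
and $\Lambda^\circ$ is the set of $\lambda\in\Lambda$ with all components positive. A \emph{connected Laplacian} is a symmetric matrix with nonpositive off-diagonal entries and kernel $\R\one$. Such a matrix $L$ is positive semidefinite, and $L^+$ denotes its pseudo-inverse.

\begin{defin}
The Laguerre cells of $\psi\in\R^N$ and their masses are
\[
\Lag_i(\psi):=\{x: c(x,y_i)+\psi^i\le c(x,y_j)+\psi^j\ \text{for all } j\},\qquad G^i(\psi):=\mu(\Lag_i(\psi)).
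\]
We let $U:=G^{-1}(\Lambda^\circ)$.
\end{defin}

We use the following standard facts, which hold for every absolutely continuous $\mu$ with finite second moment (see \cite[Section 6.4.2]{San15}). The function $K$ is concave and $C^1$, with $\nabla K=G$. The range of $G$ lies in $\Lambda$ and contains $\Lambda^\circ$. The function $\cC$ is convex and continuous on $\Lambda$, and
\begin{equation}\label{eqn: duality}
\cC(\lambda)=\sup_\psi\big(K(\psi)-\inner{\psi}{\lambda}\big),
\end{equation}
where the supremum is attained at any $\psi$ with $G(\psi)=\lambda$.

Lemma \ref{lem: regularity} will show that $L(\psi):=-DG(\psi)$ exists on $U$ and is a connected Laplacian. For $\lambda=G(\psi)\in\Lambda^\circ$ and $v\in H$ we put
\[
\norm{v}_\lambda^2:=\inner{v}{L(\psi)^+v}.
\]

\begin{defin}
A \emph{storage fee function} is a proper closed convex $F:\R^N\to\R\cup\{+\infty\}$ with $\dom F\subset\Lambda$. It has \emph{load bounds} $(a,R)$ if $a^i>0$ for all $i$ and
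\[
a\le\lambda\le Ra\qquad\text{for all }\lambda\in\dom F.
\]
\end{defin}

Every fee that keeps the loads away from zero has load bounds. For any storage fee function, $F^*$ is finite, $\cO$ attains its minimum, and $\Phi\le\min\cO$ by \eqref{eqn: duality}. Since $\Phi(0)\ge\min F$ and $\cC$ is largest at a vertex of $\Lambda$,
\begin{equation}\label{eqn: A}
\min\cO-\Phi(0)\le A:=\max_i\int c(x,y_i)\,d\mu .
\end{equation}

\subsection{Statement of Main Results}
We first give the algorithms. In both of them $F$ has load bounds $(a,R)$.

\begin{alg}[Parameter Shuffling Routine]\label{alg: shuffle}
The input is $\psi\in\R^N$. While some $i$ has $G^i(\psi)<a^i/2$, choose $r>0$ with $G^i(\psi-re_i)\in[\frac34a^i,a^i]$ and replace $\psi$ by $\psi-re_i$. We call each such replacement a \emph{move}. Return $\psi$.
\end{alg}

\begin{alg}[Damped Newton Algorithm]\label{alg: newton}
The input is a tolerance $\zeta\ge0$. Set $\tilde\psi_0=0$ and repeat the following for $k=0,1,\dots$
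\begin{description}
\item[Step 1] Let $\psi_k$ be the output of Algorithm \ref{alg: shuffle} on $\tilde\psi_k$, and let $g_k=G(\psi_k)$.
\item[Step 2] Let $\lambda_k$ be the minimizer, and $\Delta_k$ the minimum value, of
\[
\lambda\mapsto\tfrac12\norm{\lambda-g_k}_{g_k}^2+F(\lambda)+F^*(\psi_k)-\inner{\psi_k}{\lambda}.
\]
\item[Step 3] If $2\Delta_k\le\zeta$, return $(\lambda_k,\psi_k)$.
\item[Step 4] Set $\tilde\psi_{k+1}=\psi_k+\tau_kd_k$, where
\[
d_k=L(\psi_k)^+(g_k-\lambda_k),\qquad M_k=\max_i\frac{\lambda_k^i}{g_k^i}-1,\qquad \tau_k=\frac{2}{2+M_k}.
\]
\end{description}
\end{alg}

When $F$ is the indicator function of a point, $d_k$ is the usual Newton direction. The step length is explicit, so there is no line search.

Our first main theorem is the inequality in the title.

\begin{thm}\label{thm: sc}
Suppose that $\mu$ has a log-concave density. Then $\cC\in C^{2,1}_{\mathrm{loc}}(\Lambda^\circ)$ and $D^2\cC(\lambda)[v,v]=\norm{v}_\lambda^2$. For almost every $\lambda\in\Lambda^\circ$ and all $v\in H$,
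\begin{equation}\label{eqn: sc}
|D^3\cC(\lambda)[v,v,v]|\le\max_i\frac{|v^i|}{\lambda^i}\;D^2\cC(\lambda)[v,v].
\end{equation}
Furthermore, for every $\lambda\in\Lambda^\circ$, all $m,M,t\ge0$ with $mt<1$, and every $v\in H$ with $-m\lambda\le v\le M\lambda$,
\begin{equation}\label{eqn: integrated}
\frac{\norm{v}_\lambda^2}{1+Mt}\le\norm{v}_{\lambda+tv}^2\le\frac{\norm{v}_\lambda^2}{1-mt}.
\end{equation}
\end{thm}

These bounds are sharp. Take $\rho(x)=e^{-x}$ on $(0,\infty)$, $y_1=0$ and $y_2=1$. For $\lambda=(1-s,s)$ and $v=\pm(-1,1)$ we have $\norm{v}_\lambda^2=1/s$. This gives equality in \eqref{eqn: sc} when $s\le\frac12$, and the two signs give equality on the two sides of \eqref{eqn: integrated}.

\begin{rmk}
For any $s\ge0$, \eqref{eqn: sc} shows that $\phi=s\,\cC-\sum_i\log\lambda^i$ satisfies, almost everywhere,
\[
|D^3\phi[v,v,v]|\le2\max_i|v^i/\lambda^i|\,D^2\phi[v,v]\le2\big(D^2\phi[v,v]\big)^{3/2}.
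\]
This is the standard self-concordance inequality of \cite{NN94}, which explains our name for \eqref{eqn: sc}.
\end{rmk}

The second main theorem gives the convergence of the algorithm.

\begin{thm}\label{thm: newton}
Suppose that $\mu$ has a log-concave density, and let $F$ be any storage fee function with load bounds $(a,R)$. Then the errors $E_k:=\min\cO-\Phi(\psi_k)$ of Algorithm \ref{alg: newton} satisfy $E_0\le A$ and
\[
E_{k+1}\le\Big(1-\frac1{2R+1}\Big)E_k,\qquad \cO(\lambda_k)-\Phi(\psi_k)\le2\Delta_k\le(2R+1)E_k .
\]
In particular, for $0<\zeta\le A$ the algorithm returns a pair with duality gap at most $\zeta$, at an index
\[
k\le\Big\lceil(2R+1)\log\frac{(2R+1)A}{\zeta}\Big\rceil .
\]
The total number of shuffling moves is bounded independently of $\zeta$. If $\zeta=0$ and the algorithm does not stop, then $\psi_k$ converges quadratically, modulo $\R\one$, to a maximizer of $\Phi$. The constants in these last two assertions may depend on all the data.
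\end{thm}

In the last main theorem the targets need not be discrete.

\begin{thm}\label{thm: concave}
Suppose that $\mu$ has a log-concave density, and let $\nu_0\ne\nu_1$ be probability measures on $\R^n$ with finite second moments. Then
\[
q(t):=\tfrac12W_2^2\big(\mu,(1-t)\nu_0+t\nu_1\big)
\]
is $C^2$ on $(0,1)$, $q''>0$, and $1/q''$ is concave.

Conversely, let $\mu$ be a probability measure with finite second moment, whose density is continuous and positive on an open convex set and zero elsewhere. If this conclusion holds for all finitely supported $\nu_0\neq\nu_1$, then the density is log-concave.
\end{thm}

Applying this to a maximal segment in $\Lambda$ gives a second proof of \eqref{eqn: integrated}. Theorems \ref{thm: sc} and \ref{thm: newton} do not depend on it.

\subsection{Outline of Paper}
Section \ref{sec: shuffle} treats Algorithm \ref{alg: shuffle}. Section \ref{sec: sc} proves Theorem \ref{thm: sc} and compares $\cC$ with its Taylor model. Section \ref{sec: newton} proves Theorem \ref{thm: newton}, and then considers rough densities and fees without load bounds. Section \ref{sec: concave} proves Theorem \ref{thm: concave}, using a closure lemma from Appendix \ref{sec: appendix}.

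\section{Parameter Shuffling Analysis}\label{sec: shuffle}

In \cite{Ban20} the error is $\norm{\nabla\Phi}_1$, and splitting is used to show that shuffling does not increase it. We measure the error by the value of $\Phi$ instead. Then only the lower bound on the loads is needed.

Changing $\psi^i$ by $s$ moves the hyperplane between cells $i$ and $j$ by $|s|/\norm{y_i-y_j}$. One-dimensional marginals of $\mu$ have log-concave, hence bounded, densities. So there is $\ell<\infty$ such that each $G^i$ is $\ell$-Lipschitz in $\psi^i$. Also $G^i(\psi-re_i)$ increases to $1$ as $r\to\infty$, so the number $r$ in Algorithm \ref{alg: shuffle} exists.

\begin{prop}\label{prop: shuffle}
If $F$ has load bounds $(a,R)$, then a move at the index $i$ increases $\Phi$ by at least $(a^i)^2/(16\ell)$. In particular Algorithm \ref{alg: shuffle} terminates, and its output satisfies $G\ge a/2$.
\end{prop}

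\begin{proof}
Since $\lambda^i\ge a^i$ on $\dom F$, we have $F^*(\psi-re_i)\le F^*(\psi)-ra^i$. Hence
\[
\Phi(\psi-re_i)-\Phi(\psi)\ge\int_0^r\big(a^i-G^i(\psi-se_i)\big)\,ds .
\]
The integrand is nonnegative. Moreover $r\ge a^i/(4\ell)$, and the integrand is at least $a^i/4$ for $s\le a^i/(4\ell)$. This proves the first claim. Termination follows because $\Phi$ is bounded above.
\end{proof}

\section{The Self-Concordance Inequality}\label{sec: sc}

We begin with the regularity of $G$, which follows from log-concavity alone.

\begin{lem}\label{lem: regularity}
Each $G^i$ is log-concave, $U$ is open and convex, and $G\in C^{1,1}_{\mathrm{loc}}(U)$. For $\psi\in U$ the matrix $L=L(\psi)$ is a connected Laplacian, and
\begin{equation}\label{eqn: tangent}
G^i(\psi+f)\le G^i(\psi)\exp\Big(-\frac{(Lf)^i}{G^i(\psi)}\Big)\qquad\text{for all }f\in\R^N.
\end{equation}
The map $G:U\cap H\to\Lambda^\circ$ is a diffeomorphism. Finally $\cC\in C^{2,1}_{\mathrm{loc}}(\Lambda^\circ)$, and at $\lambda=G(\psi)$ we have $D\cC[v]=-\inner{\psi}{v}$ and $D^2\cC[v,v]=\norm{v}_\lambda^2$ for $v\in H$.
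\end{lem}

\begin{proof}
The set $\{(x,\psi):x\in\Lag_i(\psi)\}$ is defined by affine inequalities, so it is convex. Marginals of log-concave functions are log-concave \cite{Pre73}, so $G^i$ is log-concave. As $G$ is continuous, $U$ is open and convex.

On $U$, the function $G^i$ is the exponential of a concave, locally Lipschitz function, and is therefore locally semiconcave. Since $G^i=1-\sum_{j\ne i}G^j$, it is also locally semiconvex. A function with both properties is $C^{1,1}_{\mathrm{loc}}$ \cite[Corollary 3.3.8]{CS04}. Now \eqref{eqn: tangent} says that $\log G^i$ lies below its tangent plane.

The matrix $L=-D^2K$ is symmetric. We have $L\one=0$ because $G$ is invariant under adding multiples of $\one$. The off-diagonal entries are nonpositive because $G^i$ is nondecreasing in $\psi^j$ for $j\ne i$. Suppose that $Lf=0$. By \eqref{eqn: tangent}, $G(\psi+tf)\le G(\psi)$ for all $t$, and equality holds since both sides lie in $\Lambda$. If $f^i>f^j$ for some $i,j$, then $G^i(\psi+tf)\to0$ as $t\to\infty$, a contradiction. So $\ker L=\R\one$.

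It follows that $K$ is strictly concave on $U\cap H$, so $G:U\cap H\to\Lambda^\circ$ is a bijection. By the inverse function theorem its inverse is $C^{1,1}_{\mathrm{loc}}$, with derivative $-L^+$. The claims about $\cC$ follow by differentiating $\cC(\lambda)=K(\psi)-\inner{\psi}{\lambda}$.
\end{proof}

The next lemma is the main step. It turns a one-sided bound at each vertex of a graph into a bound by the Dirichlet energy.

\begin{lem}\label{lem: graph}
Let $L$ be a connected Laplacian and $\lambda\in\Lambda^\circ$. Let $T$ be a symmetric trilinear form on $\R^N$ such that $T[\one,\cdot,\cdot]=0$ and
\begin{equation}\label{eqn: vertex}
T[e_i,u,u]\le\frac{((Lu)^i)^2}{\lambda^i}\qquad\text{for all } i\text{ and all }u\in\R^N.
\end{equation}
If $Lf\le m\lambda$, then $T[f,f,f]\le m\inner{f}{Lf}$.
\end{lem}

\begin{proof}
Both sides vanish if $f\in\R\one$, so assume that $Lf\ne0$. Let $p$ be the positive part of $Lf$. Since $Lf\in H$, we have $p\ne0$, $m>0$ and $p\le m\lambda$.

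For a nonempty set $S$ of indices, let $h_S$ be the unique solution of
\[
h^i=0\quad(i\in S),\qquad (Lh)^i=p^i\quad(i\notin S).
\]
The maximum principle gives $h_S\ge0$. The Dirichlet principle gives
\begin{equation}\label{eqn: dirichlet}
\inner{h_S}{p}=\max\{2\inner{h}{p}-\inner{h}{Lh}: h=0\text{ on }S\},
\end{equation}
so this quantity does not increase when $S$ is enlarged.

We construct a continuous piecewise affine path $f_\theta$, starting from $f_1=f$ and letting $\theta$ decrease to $0$, along which
\[
z_\theta:=\theta p-Lf_\theta\ge0 .
\]
This holds at $\theta=1$. Note that $\inner{z_\theta}{\one}=\theta\inner{p}{\one}$. Suppose that the path has reached some $\theta_0>0$. Then $S=\{i:z_{\theta_0}^i>0\}$ is nonempty, and we continue by
\[
f_\theta=f_{\theta_0}-(\theta_0-\theta)h_S .
\]
By the definition of $h_S$, the vector $z_\theta$ stays zero outside $S$. We end this stage when a component of $z_\theta$ in $S$ first vanishes, which happens at $\theta=0$ at the latest. The set $S$ shrinks strictly from one stage to the next, so $\theta=0$ is reached after finitely many stages. There $z_0\ge0$ has sum zero, so $Lf_0=0$ and $f_0\in\R\one$.

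Let $S(\theta)$ be the support of $z_\theta$, and let $\gamma(\theta)=\inner{h_{S(\theta)}}{p}$ for $\theta\in(0,1]$. The set $S(\theta)$ grows with $\theta$, so $\gamma$ is nonincreasing by \eqref{eqn: dirichlet}. Inside a stage, $h:=\frac{d}{d\theta}f_\theta=h_{S(\theta)}$ is nonnegative, and $(Lf_\theta)^i=\theta p^i$ wherever $h^i\ne0$. Therefore
\[
\frac{d}{d\theta}\inner{f_\theta}{Lf_\theta}=2\inner{h}{Lf_\theta}=2\theta\gamma(\theta),
\]
and by \eqref{eqn: vertex},
\[
\frac{d}{d\theta}T[f_\theta,f_\theta,f_\theta]=3\sum_ih^i\,T[e_i,f_\theta,f_\theta]\le3\theta^2\sum_ih^i\frac{(p^i)^2}{\lambda^i}\le3m\theta^2\gamma(\theta).
\]
Both differentiated quantities vanish at $\theta=0$. As $\int_0^1(3\theta^2-2\theta)\,d\theta=0$, we obtain
\[
T[f,f,f]-m\inner{f}{Lf}\le m\int_0^1\theta(3\theta-2)\big(\gamma(\theta)-\gamma(\tfrac23)\big)\,d\theta .
\]
The integrand is nonpositive because $\gamma$ is nonincreasing.
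\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: sc}]
The first assertion is part of Lemma \ref{lem: regularity}. By that lemma and Rademacher's theorem, for almost every $\lambda=G(\psi)$ the map $D^2K$ is differentiable at $\psi$. At such a point $T=D^3K(\psi)$ is symmetric and $T[\one,\cdot,\cdot]=0$. Since $T[e_i,u,u]=D^2G^i(\psi)[u,u]$, condition \eqref{eqn: vertex} is the concavity of $\log G^i$.

Let $0\ne v\in H$. As $\lambda$ moves with velocity $v$, the vector $\psi$ moves with velocity $f=-L^+v$, and $L$ has derivative $\dot L=-T[f,\cdot,\cdot]$. Differentiating $\inner{v}{L^+v}$ gives
\[
D^3\cC(\lambda)[v,v,v]=-\inner{f}{\dot Lf}=T[f,f,f].
\]
We have $Lf=-v$ and $\inner{f}{Lf}=\norm{v}_\lambda^2$. Applying Lemma \ref{lem: graph} to $f$ and to $-f$ yields
\begin{equation}\label{eqn: one sided}
-\max_i\frac{v^i}{\lambda^i}\le\frac{D^3\cC(\lambda)[v,v,v]}{\norm{v}_\lambda^2}\le\max_i\frac{-v^i}{\lambda^i},
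\end{equation}
which implies \eqref{eqn: sc}.

The middle term in \eqref{eqn: one sided} is the derivative in the direction $v$ of the locally Lipschitz function $\lambda\mapsto\log\norm{v}_\lambda^2$. By Fubini's theorem we may integrate \eqref{eqn: one sided} along almost every segment in $\Lambda^\circ$ parallel to $v$. By continuity the integrated inequalities hold on every such segment. If $-m\lambda\le v\le M\lambda$ and $0\le s\le t$, then
\[
\frac{v^i}{\lambda^i+sv^i}\le\frac{M}{1+Ms},\qquad\frac{-v^i}{\lambda^i+sv^i}\le\frac{m}{1-ms}.
\]
Integrating these bounds over $[0,t]$ gives \eqref{eqn: integrated}.
\end{proof}

We can now compare $\cC$ and $K$ with their Taylor models.

\begin{cor}\label{cor: model}
Let $\psi\in U$, $g=G(\psi)$, $L=L(\psi)$, and set $\cD(v):=\cC(g+v)-\cC(g)+\inner{\psi}{v}$. If $g+v\in\Lambda$ and $v\le Mg$, then
\begin{equation}\label{eqn: primal model}
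\frac{3}{6+2M}\norm{v}_g^2\le\cD(v)\le\norm{v}_g^2 .
\end{equation}
If $f\in\R^N$ satisfies $-Lf\le\log(1+M)\,g$, where $M\geq 0$, then
\begin{equation}\label{eqn: dual model}
K(\psi+f)\ge K(\psi)+\inner{g}{f}-\frac{3+M}{6}\inner{f}{Lf}.
\end{equation}
\end{cor}

\begin{proof}
By Taylor's formula and the continuity of $\cC$ on $\Lambda$,
\[
\cD(v)=\int_0^1(1-t)\norm{v}_{g+tv}^2\,dt.
\]
The upper bound follows from \eqref{eqn: integrated} with $m=1$. For the lower bound, the probability density $2(1-t)$ has mean $\frac13$, so Jensen's inequality gives $\int_0^1\frac{1-t}{1+Mt}\,dt\ge\frac{1}{2(1+M/3)}$.

For \eqref{eqn: dual model}, let $v=G(\psi+f)-g$. By \eqref{eqn: tangent} we have $v\le Mg$. By \eqref{eqn: duality} at $\psi$ and at $\psi+f$,
\[
K(\psi+f)-K(\psi)-\inner{g}{f}=\inner{f}{v}+\cD(v)\ge-\inner{f}{Lf}^{1/2}\norm{v}_g+\frac{3}{6+2M}\norm{v}_g^2 .
\]
Minimizing the right side over the value of $\norm{v}_g$ finishes the proof.
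\end{proof}

Note that \eqref{eqn: dual model} remains valid if some cells of $\psi+f$ are empty. This is why Algorithm \ref{alg: newton} never has to shorten a step to protect a cell.

\section{Convergence of Newton Algorithm}\label{sec: newton}

\begin{proof}[Proof of Theorem \ref{thm: newton}]
Consider one iteration and drop the index $k$. Write $L=L(\psi)$ and
\[
\mathcal E=\norm{\lambda-g}_g^2=\inner{d}{Ld}=\inner{d}{g-\lambda},\qquad J=F(\lambda)+F^*(\psi)-\inner{\psi}{\lambda}\ge0,
\]
so that $\Delta=\frac12\mathcal E+J$. By \eqref{eqn: duality} and the upper bound in \eqref{eqn: primal model},
\begin{equation}\label{eqn: gap}
E\le\cO(\lambda)-\Phi(\psi)=\cD(\lambda-g)+J\le\mathcal E+J\le2\Delta .
\end{equation}

The optimality condition in Step 2 is $\psi+d\in\partial F(\lambda)$. Thus $F^*(\psi+d)=\inner{\psi+d}{\lambda}-F(\lambda)$, and
\[
\inner{g}{d}-F^*(\psi+d)+F^*(\psi)=\mathcal E+J=\Delta+\tfrac12\mathcal E .
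\]
Next, $-L(\tau d)=\tau(\lambda-g)\le\frac{2M}{2+M}\,g\le\log(1+M)\,g$. So \eqref{eqn: dual model} applies to $\tau d$. Together with the convexity of $F^*$ it gives
\begin{equation}\label{eqn: ascent}
\Phi(\psi+\tau d)-\Phi(\psi)\ge\tau\big(\Delta+\tfrac12\mathcal E\big)-\frac{3+M}{6}\tau^2\mathcal E\ge\tau\Delta,
\end{equation}
where we used $\tau=\frac2{2+M}\le\frac3{3+M}$.

After Step 1 we have $g\ge a/2$, while $\lambda\le Ra$. Hence $M\le2R-1$ and $\tau\ge2/(2R+1)$. Shuffling does not decrease $\Phi$, so $E_0\le A$ by \eqref{eqn: A}. For the same reason, \eqref{eqn: gap} and \eqref{eqn: ascent} give
\[
E_{k+1}\le E_k-\tau_k\Delta_k\le\Big(1-\frac1{2R+1}\Big)E_k .
\]
Since $\Phi\le\min\cO$, \eqref{eqn: ascent} also gives $\tau_k\Delta_k\le E_k$, and so $2\Delta_k\le(2R+1)E_k$. The bound on the stopping index follows. As $\Phi$ never decreases during the run, Proposition \ref{prop: shuffle} bounds the total number of moves by $16\ell A/\min_i(a^i)^2$.

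It remains to prove quadratic convergence. We project all dual vectors onto $H$. This is harmless, since $G$, $\Phi$ and the sets $\partial F(\lambda)$ are invariant under adding multiples of $\one$. Let $\lambda_*\ge a$ minimize $\cO$, and let $G(\psi_*)=\lambda_*$. Since $\cC$ is differentiable at $\lambda_*$, we have $\psi_*\in\partial F(\lambda_*)$. Hence $\Phi(\psi_*)=\cO(\lambda_*)$ and
\[
E_k\ge K(\psi_*)+\inner{\lambda_*}{\psi_k-\psi_*}-K(\psi_k).
\]
The right side is a convex function of $\psi_k\in H$ with a nondegenerate minimum, equal to zero, at $\psi_*$. So $\varepsilon_k:=\norm{\psi_k-\psi_*}\to0$.

Let $w=\psi_k+d_k-\psi_*$. Since $G$ is $C^{1,1}$ near $\psi_*$,
\[
\lambda_k-\lambda_*=G(\psi_k)-L(\psi_k)d_k-G(\psi_*)=-L(\psi_k)w+O(\varepsilon_k^2).
\]
Monotonicity of $\partial F$ gives $\inner{w}{\lambda_k-\lambda_*}\ge0$. As $L(\psi_k)\to L(\psi_*)$, which is positive definite on $H$, we get $w=O(\varepsilon_k^2)$. Then $d_k$, $M_k$ and $1-\tau_k$ are all $O(\varepsilon_k)$. For large $k$ there are no more moves, so $\psi_{k+1}-\psi_*=w-(1-\tau_k)d_k=O(\varepsilon_k^2)$.
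\end{proof}

The comparison \eqref{eqn: primal model} survives bounded changes of the density, for small enough steps. This gives a linear rate for, in particular, every measurable density that is bounded above and away from zero on a convex body. The price is that each iteration solves a classical semi-discrete problem in place of the shuffling routine.

\begin{prop}\label{prop: rough}
Let $\mu$ be a probability measure with $\mu_0\le\mu\le\kappa\mu_0$, where $\mu_0$ is a finite measure with a log-concave density. Let $F$ have load bounds $(a,R)$. Given $\lambda\in\dom F$, choose $\psi$ with $G(\psi)=\lambda$, and let $L_0$ be the matrix $L(\psi)$ computed for $\mu_0$. Let $v$ minimize
\[
Q(v):=\frac1{2\kappa}\inner{v}{L_0^+v}-\inner{\psi}{v}+F(\lambda+v)-F(\lambda).
\]
Then
\[
\cO\Big(\lambda+\frac{v}{2\kappa}\Big)-\min\cO\le\Big(1-\frac{3}{2\kappa(R+2)}\Big)\big(\cO(\lambda)-\min\cO\big).
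\]
\end{prop}

\begin{proof}
A subscript $0$ marks objects computed for $\mu_0$ at the same $\psi$. We have $g_0\ge\lambda/\kappa$. By homogeneity, \eqref{eqn: primal model} holds for $\cD_0(u)$ whenever $u\in H$ and $-g_0\le u\le Mg_0$. By \eqref{eqn: duality}, $\cD(u)=\sup_f(-\inner{f}{u}-\mathcal B(f))$, where
\[
\mathcal B(f)=\sum_i\int_{\Lag_i(\psi)}\Big(c(x,y_i)+\psi^i+f^i-\min_j\big(c(x,y_j)+\psi^j+f^j\big)\Big)\,d\mu .
\]
The integrands are nonnegative, so $\mathcal B_0\le\mathcal B\le\kappa\mathcal B_0$. Therefore
\[
\kappa\cD_0(u/\kappa)\le\cD(u)\le\cD_0(u).
\]

Since $v\ge-\lambda$, we get $\cD(v/2\kappa)\le\inner{v}{L_0^+v}/4\kappa^2$. By convexity of $F$ this gives $\cO(\lambda+v/2\kappa)-\cO(\lambda)\le Q(v)/2\kappa$.

Now let $\lambda+w$ minimize $\cO$, and put $s=3/(R+2)\le1$. We have $-g_0\le w/\kappa\le(R-1)g_0$, so $\cD(w)\ge\frac{s}{2\kappa}\inner{w}{L_0^+w}$. Hence
\[
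Q(v)\le Q(sw)\le s\big(\cD(w)-\inner{\psi}{w}+F(\lambda+w)-F(\lambda)\big)=s\big(\min\cO-\cO(\lambda)\big).\qedhere
\]
\end{proof}

\begin{rmk}
If $\mu$ has compact support, a fee without load bounds can be approximated by one that has them. Choose $b$ with positive components such that $\lambda\le b$ on $\dom F$; the choice $b=\one$ always works. Let $B=\inner{b}{\one}$ and $0<\eta<1$, and define
\[
\tilde F\big((1-\eta)\lambda+\eta b/B\big):=F(\lambda).
\]
This fee has load bounds $(\eta b/B,\,B/\eta)$. The change of variables reroutes a mass of at most $\eta$, so it changes $\cC$ by at most $\eta\norm{c}_\infty$, where the supremum is over the support of $\mu$ and the warehouses. Thus a $\zeta$-optimal load vector for $\tilde F$ yields a $(\zeta+2\eta\norm{c}_\infty)$-optimal one for $F$. The resulting iteration bound is polynomial, not logarithmic, in $1/\eta$.
\end{rmk}

\section{Concavity of $1/q''$}\label{sec: concave}

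We recall some facts about polytopes. Let $P=\{z\in\R^{n+1}:\inner{z}{\xi_j}\le h^j\text{ for all }j\}$ be a simple polytope, where each inequality defines a different facet. For right-hand sides near $h$, the volume is given by a homogeneous polynomial $V$ of degree $n+1$. The kernel of $D^2V(h)$ consists exactly of the \emph{translations} $(\inner{e}{\xi_j})_j$, $e\in\R^{n+1}$. This is part of Alexandrov's proof of the Alexandrov--Fenchel inequality \cite[Section 7.3]{Sch14}.

Let $\omega=\sum_jh^j\partial_j$, regarded as an operator with constant coefficients. If $Z$ is a homogeneous polynomial of degree $r$, then Euler's identity gives
\begin{equation}\label{eqn: euler}
(\omega^kZ)(h)=r(r-1)\cdots(r-k+1)\,Z(h).
\end{equation}

\begin{thm}[{\cite[Theorem 8.2]{McM93}, \cite{Tim99}}]\label{thm: HR}
Let $n\ge3$, and let $\alpha$ be a homogeneous second order differential operator with constant real coefficients. If $\omega^{n-2}\alpha V$ is the zero polynomial, then $\omega^{n-3}\alpha^2V\ge0$.
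\end{thm}

By \eqref{eqn: euler}, this says that
\begin{equation}\label{eqn: HR}
\nabla(\alpha V)(h)=0\quad\Longrightarrow\quad(\alpha^2V)(h)\ge0 .
\end{equation}

For the rest of this section we use the cost $-\inner{x}{y}$. This translates $\psi$, adds a constant to $K$, and adds an affine function to $q$. In particular Lemma \ref{lem: regularity} still applies.

\begin{prop}\label{prop: fourth}
Let $\mu$ be the uniform measure on a simple polytope $X\subset\R^n$ of volume one, with $n\ge3$, and suppose that $K$ is $C^4$. Let $\psi\in U$, $L=L(\psi)$, and suppose that $f,u\in\R^N$ satisfy $Lu=D^3K(\psi)[f,f,\cdot]$. Then
\[
D^4K(\psi)[f,f,f,f]\ge-\frac{n-2}{n-1}\inner{u}{Lu}.
\]
\end{prop}

\begin{proof}
Write $X=\{x:\inner{x}{\xi_k}\le b^k\text{ for all }k\}$, with one inequality for each facet. Take $h^0$ so large that $\psi^i-\inner{x}{y_i}>-h^0$ on $X$ for all $i$, and let
\[
P=\{(x,z)\in\R^{n+1}:\ -z\le h^0,\ \ \inner{x}{\xi_k}\le b^k,\ \ z+\inner{x}{y_i}\le\psi^i\ \text{ for all }k,i\}.
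\]
Since $\psi\in U$, every inequality defines a facet.

We may assume that $P$ is simple. Indeed, suppose that the normals of the inequalities active at some point are linearly dependent. As $X$ is simple, a minimal dependence must involve one of the last $N$ inequalities. The right-hand sides satisfy the same dependence, which confines $\psi$ to one of finitely many hyperplanes. For fixed $f$, both sides of the desired inequality are continuous in $\psi\in U$. So it suffices to treat $\psi$ outside these hyperplanes.

Let $h=(h^0,b,\psi)$, and let $V$ and $V_X$ be the volume polynomials of $P$ and $X$. Near $h$,
\[
V=h^0V_X(b)+\int_{X(b)}\min_i\big(\psi^i-\inner{x}{y_i}\big)\,dx,
\]
where $X(b)$ is the polytope with right-hand sides $b$. Thus $\partial_0V=V_X$ depends only on $b$, and the derivatives of $V$ at $h$ in the $\psi$ variables are those of $K$.

Let $\partial_f$ and $\partial_u$ be directional derivatives in the $\psi$ variables, and put $W=(\partial_f^2+\partial_u)V$. Then $\partial_0W=0$, and
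\[
\nabla_\psi W(h)=D^3K[f,f,\cdot]-Lu=0 .
\]
Horizontal translations of $P$ preserve its volume. So for each $e\in\R^n$ the polynomial $V$, and hence also $W$, is constant in the direction $\big(0,(\inner{e}{\xi_k})_k,(\inner{e}{y_i})_i\big)$. It follows that $\nabla_bW(h)$ is orthogonal to all vectors $(\inner{e}{\xi_k})_k$, that is, to the kernel of $D^2V_X(b)$. We can therefore choose $\beta$ with
\[
D^2V_X(b)\beta=-\nabla_bW(h).
\]

Let $\partial_\beta$ be the corresponding derivative in the $b$ variables, and define
\[
\alpha=\partial_f^2+\frac1{n-1}\,\omega\,\partial_u+\partial_0\partial_\beta .
\]
The components of $\nabla\partial_uV$ have degree $n-1$, so \eqref{eqn: euler} gives
\[
\nabla(\alpha V)(h)=\nabla W(h)+\big(0,D^2V_X(b)\beta,0\big)=0 .
\]
Hence \eqref{eqn: HR} applies. Every term of $\alpha^2V$ containing the factor $\partial_0\partial_\beta$ vanishes, because $V_X$ is annihilated by $\partial_f$, $\partial_u$ and $\partial_0$. Evaluating the other terms with \eqref{eqn: euler}, we get
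\[
0\le D^4K[f,f,f,f]+\frac{2(n-2)}{n-1}D^3K[f,f,u]+\frac{n-2}{n-1}D^2K[u,u].
\]
Finally $D^3K[f,f,u]=\inner{u}{Lu}=-D^2K[u,u]$.
\end{proof}

Let $\cQ$ be the class of functions $q$ on $(0,1)$ that are either affine, or $C^2$ with $q''>0$ and $1/q''$ concave. It is preserved by adding affine functions and multiplying by positive constants. By Lemma \ref{lem: closed} it is closed under finite pointwise limits.

\begin{proof}[Proof of Theorem \ref{thm: concave}]
For absolutely continuous $\mu$, the function $W_2^2(\mu,\cdot)$ is strictly convex. Indeed, equality in the convexity inequality would make an average of two different optimal plans optimal, although it is not induced by a map. So for the first assertion it suffices to show that $q\in\cQ$.

\emph{Step 1: the polytope case.} Assume that $\mu$ and $K$ are as in Proposition \ref{prop: fourth}, and that $q(t)=\cC(\lambda+tv)$, with $v\ne0$ and $\lambda+tv\in\Lambda^\circ$ for $0<t<1$. Let $\psi_t\in H$ solve $G(\psi_t)=\lambda+tv$. This curve is $C^3$; let $f$, $u$, $w$ be its first three derivatives. Differentiating the equation three times gives
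\[
Lf=-v,\qquad Lu=D^3K[f,f,\cdot],\qquad Lw=D^4K[f,f,f,\cdot]+3D^3K[f,u,\cdot].
\]
Since $q'=-\inner{\psi_t}{v}$, we find
\[
q''=\inner{f}{Lf},\qquad q'''=\inner{u}{Lf},\qquad q''''=\inner{w}{Lf}=D^4K[f,f,f,f]+3\inner{u}{Lu}.
\]
Proposition \ref{prop: fourth} gives $q''''\ge2\inner{u}{Lu}$. By the Cauchy--Schwarz inequality, $q''q''''\ge2(q''')^2$. This is the inequality $(1/q'')''\le0$.

\emph{Step 2: removing the smoothness of $K$.} Let $\mu$ be uniform on any simple polytope $X$. Let $\nu_0,\nu_1$ be finitely supported, with $\{y_i\}$ the union of their supports. Replace $X$ by the simple polytope $X\times[-1,1]^{4N}$, and $y_i$ by $(y_i,\varepsilon e_i,\varepsilon e_i,\varepsilon e_i,\varepsilon e_i)$. The new $K$ is the old one convolved four times with the uniform measure on $[-\varepsilon,\varepsilon]^N$. So it is $C^4$, and it differs from the old one by at most $4\varepsilon$. By \eqref{eqn: duality}, $\cC$ also changes by at most $4\varepsilon$. Dilating the polytope to volume one, and the points by the inverse factor, does not change $K$. Now apply Step 1 and let $\varepsilon\to0$ to get $q\in\cQ$.

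\emph{Step 3: approximation.} The value $q(t)$ is continuous in $\mu,\nu_0,\nu_1$ for the distance $W_2$, and simple polytopes are dense among convex bodies. So $q\in\cQ$ whenever $\mu$ is uniform on a convex body and the targets are finitely supported. The same holds if $\mu$ is a marginal of such a measure, since replacing $y_i$ by $(y_i,0)$ gives the same $K$.

Now let $\rho$ be log-concave. Let $X$ be a convex body in the interior of its support, so that $\log\rho$ is bounded and continuous on $X$. For large $k$, the uniform measure on the convex body
\[
\{(x,x')\in X\times\R^k:\ \norm{x'}\le1+k^{-1}\log\rho(x)\}
\]
has a marginal on $X$ with density proportional to $(1+k^{-1}\log\rho)^k$. This function converges uniformly to $\rho$ on $X$. Let $k\to\infty$, then let $X$ exhaust the interior of the support, and finally approximate general $\nu_0,\nu_1$ by finitely supported measures. This proves the first assertion.

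\emph{Step 4: the converse.} Fix a compact segment in the open set where $\rho>0$, with unit direction $e$. Let $Z=\{x:\inner{x}{\xi_k}\le b^k\text{ for all }k\}$ be a thin rectangular box in that set, having the segment as its axis, with unit normals $\xi_k$. Let $\lambda^k$ be the $\mu$-measure of the set where the $k$-th function $\inner{x}{\xi_k}-b^k$ is positive and largest. Consider the targets
\[
\sum_k\lambda^k\delta_{\xi_k}+\mu(Z)\big((1-t)\delta_0+t\,\delta_{-\varepsilon e}\big).
\]
For small $\varepsilon>0$, their transport cost $q_\varepsilon(t)$ belongs to $\cQ$ by hypothesis.

Regard the last two atoms as different labels even when $\varepsilon=0$. Then $q_\varepsilon(t)$ is the minimum of $I_0+\varepsilon I_1$ over a weakly compact set of plans that does not depend on $\varepsilon$. Here $I_0$ is the cost at $\varepsilon=0$, and $I_1$ is the integral of $\inner{x}{e}$ over the mass sent to the last label. Both are continuous, and $\min I_0$ does not depend on $t$. Hence $(q_\varepsilon(t)-\min I_0)/\varepsilon$ converges to the minimum of $I_1$ among the minimizers of $I_0$. By duality, these minimizers are the plans that send the sets above to the points $\xi_k$, and send $Z$ to the last two labels. So the limit is
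\[
\mu(Z)\int_0^t\Sigma^{-1}(s)\,ds,
\]
where $\Sigma$ is the distribution function of $\inner{x}{e}$ under $\mu$ conditioned on $Z$.

The density $\sigma=\Sigma'$ is continuous and positive on an interval. As the limit belongs to $\cQ$, the function $I=\sigma\circ\Sigma^{-1}$ is concave. The right derivative of $\log\sigma=\log(I\circ\Sigma)$ is $I'_+\circ\Sigma$, which is nonincreasing. So $\sigma$ is log-concave. As the box shrinks to the segment, $\sigma$ converges to a multiple of the restriction of $\rho$. Thus $\rho$ is log-concave on every segment.
\end{proof}

\appendix

\section{Limits in the Class $\cQ$}\label{sec: appendix}

\begin{lem}\label{lem: closed}
If $q_k\in\cQ$ converge pointwise on $(0,1)$ to a finite function $q$, then $q\in\cQ$.
\end{lem}

\begin{proof}
If infinitely many $q_k$ are affine then so is $q$, so assume that none is. The $q_k$ are convex, so they converge locally uniformly. Write $q_k''=\gamma_k/I_k$ with $\gamma_k=q_k''(\frac12)$. Then $I_k$ is positive and concave with $I_k(\frac12)=1$, and hence
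\[
2\min(t,1-t)\le I_k(t)\le2 .
\]
In particular $q_k''\ge\gamma_k/2$. Since the second differences of $q_k$ converge, $\gamma_k$ is bounded. Along a subsequence, $\gamma_k\to\gamma\ge0$ and $I_k$ converges locally uniformly to a positive concave function $I$. Then $q''=\gamma/I$ in the sense of distributions. The right side is continuous, so $q$ is $C^2$ and belongs to $\cQ$.
\end{proof}

\begin{thebibliography}{CNOP26}

\bibitem[Ban20]{Ban20} M. Bansil, \emph{Computational semi-discrete optimal transport with general storage fees}, arXiv:2007.03830.

\bibitem[BK19]{BK19} M. Bansil and J. Kitagawa, \emph{An optimal transport problem with storage fees}, arXiv:1905.01249.

\bibitem[BK21]{BK21} M. Bansil and J. Kitagawa, \emph{A Newton algorithm for semi-discrete optimal transport with storage fees}, SIAM J. Optim. 31 (2021); arXiv:1908.11533.

\bibitem[Bob96]{Bob96} S. Bobkov, \emph{Extremal properties of half-spaces for log-concave distributions}, Ann. Probab. 24 (1996).

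\bibitem[CDK26]{CDK26} F.-U. Caja-Lopez, M. G. Delgadino and J. Kitagawa, \emph{Stability of optimal transport maps and second variation of the 2-Monge--Kantorovich distance}, arXiv:2605.24232.

\bibitem[CJP09]{CJP09} G. Crippa, C. Jimenez and A. Pratelli, \emph{Optimum and equilibrium in a transport problem with queue penalization effect}, Adv. Calc. Var. 2 (2009).

\bibitem[CN91]{CN91} A. Caplin and B. Nalebuff, \emph{Aggregation and imperfect competition: on the existence of equilibrium}, Econometrica 59 (1991).

\bibitem[CNOP26]{CNOP26} A. Cances, L. Nenna, D. Omarov and B. Pass, \emph{Ordinary differential equations for regularized variational problems involving semi-discrete optimal transport}, arXiv:2604.03780.

\bibitem[CS04]{CS04} P. Cannarsa and C. Sinestrari, \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}, Birkh\"auser, 2004.

\bibitem[DM23]{DM23} A. Delalande and Q. M\'erigot, \emph{Quantitative stability of optimal transport maps under variations of the target measure}, Duke Math. J. 172 (2023).

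\bibitem[HI26]{HI26} Y. Hu and M. N. Ivaki, \emph{Centro-affine spectral geometry of polytopes}, arXiv:2609.21670.

\bibitem[KMT19]{KMT19} J. Kitagawa, Q. M\'erigot and B. Thibert, \emph{Convergence of a Newton algorithm for semi-discrete optimal transport}, J. Eur. Math. Soc. 21 (2019).

\bibitem[LO00]{LO00} R. Lata{\l}a and K. Oleszkiewicz, \emph{Between Sobolev and Poincar\'e}, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1745, Springer, 2000.

\bibitem[Loe06]{Loe06} G. Loeper, \emph{Uniqueness of the solution to the Vlasov--Poisson system with bounded density}, J. Math. Pures Appl. 86 (2006).

\bibitem[LP09]{LP09} L. Levine and Y. Peres, \emph{Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile}, Potential Anal. 30 (2009).

\bibitem[LSS14]{LSS14} J. D. Lee, Y. Sun and M. A. Saunders, \emph{Proximal Newton-type methods for minimizing composite functions}, SIAM J. Optim. 24 (2014).

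\bibitem[McM93]{McM93} P. McMullen, \emph{On simple polytopes}, Invent. Math. 113 (1993).

\bibitem[NN94]{NN94} Y. Nesterov and A. Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}, SIAM, 1994.

\bibitem[Pey18]{Pey18} R. Peyre, \emph{Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance}, ESAIM Control Optim. Calc. Var. 24 (2018).

\bibitem[Pr\'e73]{Pre73} A. Pr\'ekopa, \emph{On logarithmic concave measures and functions}, Acta Sci. Math. (Szeged) 34 (1973).

\bibitem[San15]{San15} F. Santambrogio, \emph{Optimal Transport for Applied Mathematicians}, Birkh\"auser, 2015.

\bibitem[Sch14]{Sch14} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, second edition, Cambridge University Press, 2014.

\bibitem[Tim99]{Tim99} V. A. Timorin, \emph{An analogue of the Hodge--Riemann relations for simple convex polytopes}, Russian Math. Surveys 54 (1999).

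\bibitem[TKC15]{TKC15} Q. Tran-Dinh, A. Kyrillidis and V. Cevher, \emph{Composite self-concordant minimization}, J. Mach. Learn. Res. 16 (2015).

\bibitem[vH23]{vH23} R. van Handel, \emph{Shephard's inequalities, Hodge--Riemann relations, and a conjecture of Fedotov}, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2327, Springer, 2023.

\bibitem[VV22]{VV22} A. Vacher and F.-X. Vialard, \emph{Parameter tuning and model selection in optimal transport with semi-dual Brenier formulation}, arXiv:2112.07275.

\end{thebibliography}

\end{document}
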